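# Distributed Networked Learning with Unknown Correlations: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ nodes that estimate a linear model from data corrupted by a common noise. Each node knows its own noise covariance, but the correlations between nodes are unknown. We ask how close a protocol with $B$ bits of communication can come to centralized generalized least squares (GLS). For a scalar parameter, weak correlations and $N\ln^2N\ll B\ll N^2/\ln^2N$, the best federated protocol has a worst-case error $(1+o(1))N/\sqrt{8B\ln 2}$ times that of GLS. Every connected network attains this factor, and none improves on it by more than $\sqrt2$. Broadcast changes the exponent: the optimal factor is then of order $(N^2/B)^{1/3}$. In all three architectures a bounded factor requires order $N^2$ bits, however much data the nodes have. The square-root rate extends to general linear models with several common noises.

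## 1 Introduction

Pooling the data of $N$ nodes is expected to divide the estimation error by $N$. With independent noise this gain is cheap, since it suffices to average local estimates. Sensors in one environment, however, are exposed to the same disturbances, and averaging does not remove these. Centralized GLS can often remove them, but it needs the correlations between nodes, which no node can measure alone.

Hong, Garcia and Eksin [1] proposed a network-regularized gradient scheme for this setting, in which each node uses only its own noise covariance. They bounded its error and compared it with a federated learning (FL) scheme. Their bound contains a common-noise term that does not vanish as $N$ grows. Two questions lie behind their work. How much of the centralized precision can local learners recover with little communication? Is a network more precise than a server?

We answer both questions in the minimax sense, over all interactive protocols whose schedule is independent of the data. The *loss* of a protocol is the worst-case ratio of its mean squared error to that of GLS with known covariance. For a total budget of $B$ bits, put
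$$\kappa=\frac{N^2}{2B\ln 2}.$$

In Theorem 1, we bound the loss from below for every sample size. In Theorem 2, we give matching protocols for a scalar parameter. For weak correlations, the two results yield the following asymptotic values.

| Architecture | Optimal loss |
|---|---|
| Federated | $\frac12\kappa^{1/2}$ |
| Any connected network | between $\frac1{2\sqrt2}\kappa^{1/2}$ and $\frac12\kappa^{1/2}$ |
| Broadcast | between $0.20\,\kappa^{1/3}$ and $0.28\,\kappa^{1/3}$ |

In Theorem 3, we attain the square-root rate for general designs and several common noises. Two corollaries compare the architectures. The first gives the table. The second shows that a bounded loss needs order $N^2$ bits. With known correlations, GLS is a weighted sum and costs one number per node and parameter.

The exponents have a simple explanation. Ignoring pairwise correlations of size $\varrho$ loses a factor $N\varrho$. Learning them with $b=B/N$ bits per node leaves a factor $1/(b\varrho)$. The two balance at $\sqrt{N/b}$. Under broadcast, every node can hear about $N\varrho b$ bits of information on the common noise instead of $b$, and the balance moves to $(N/b)^{1/3}$.

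Several lines of work are related to ours. Kar, Moura and Poor [2] attain centralized efficiency with unknown local covariances, for a fixed network and noise that is uncorrelated across nodes. Correlated noise is treated in [3] with a known covariance, and in [4] for a particular recursion. The communication lower bounds of [5, 6, 7] assume that the nodes' data are independent given the parameter.

The closest work is that of Hadar, Liu, Polyanskiy and Shayevitz [8], who found the exact cost of estimating one correlation between two parties. Their information inequality is an input to our lower bound, and our low-rate code follows the idea of [8, 9]. Rahmani, Yassaee and Aref [10] treat the estimation of a whole covariance matrix. For us the covariance is a nuisance parameter that a protocol need not estimate, so these results do not determine the loss. The effect of poorly estimated factors on centralized procedures is studied in [11, 12].

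Our contributions are a lower bound for all protocols (Section 3.2), protocols that match it (Section 3.3), and a comparison of architectures at equal cost (Section 3.4). Section 4 illustrates the results on a sensor field.

## 2 Data and Processing Model

### 2.1 Data Model

Node $i\in\{1,\dots,N\}$ observes
$$y_{i,k}=X_iw^*+\varepsilon_{i,k}+\Lambda_i\xi_k\in\mathbb R^m,\qquad k=1,\dots,T,$$
where $w^*\in\mathbb R^p$, and the $\varepsilon_{i,k}\sim\mathcal N(0,\Sigma_i)$ and $\xi_k\sim\mathcal N(0,I_r)$ are all independent. As in [1], node $i$ knows $\Omega_i=\Sigma_i+\Lambda_i\Lambda_i^\top$. It can whiten its data, so we take $\Omega_i=I_m$. The design is known. The unknowns $w^*$ and $\Lambda_i$ satisfy
$$\|X_iw^*\|\le1,\qquad \Lambda_i\Lambda_i^\top\preceq\rho I_m\qquad\text{for all }i,\tag{1}$$
where $0<\rho\le\frac12$.

Put $D=Nm$. Stacking the nodes gives a design $X\in\mathbb R^{D\times p}$, assumed to have rank $p<D$, and the noise covariance $\Omega=\Sigma+\Lambda\Lambda^\top$. GLS has error covariance $(TX^\top\Omega^{-1}X)^{-1}$.

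The *location model* is the case $m=p=r=1$ and $X=\mathbf 1$, in which we write $\lambda$ for $\Lambda$. It is one channel of the sensor example in [1].

### 2.2 A Network of Local Learners

A protocol consists of $B$ slots, and in each slot one bit is sent. The bit is any function of the sender's data, the bits it has received, and shared randomness. The sender and receiver of each slot may be random but, like the clocks in [1], are independent of the data. We consider three architectures.

- **Federated (FL).** Each bit travels between a node and a server that has no data.
- **Network $\mathcal G$.** Each bit crosses one edge of a connected graph $\mathcal G$ on the nodes.
- **Broadcast (BC).** Each bit is heard by all nodes.

The estimate $\hat w$ is produced by the server in the first case and by node 1 otherwise. The scheme of [1], with messages of finite length, is a network protocol.

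The loss of a protocol is the least $R$ such that, for all models satisfying (1),
$$\mathbb E(\hat w-w^*)(\hat w-w^*)^\top\preceq R\,(TX^\top\Omega^{-1}X)^{-1}.$$
We write $\mathcal R_{\rm FL}$, $\mathcal R_{\mathcal G}$ and $\mathcal R_{\rm BC}$ for the infimum of the loss over $B$-bit protocols.

### 2.3 Estimation by Noise Cancellation

Let all nodes apply the same orthogonal transformation in time, with first row $\mathbf 1^\top/\sqrt T$. The data become
$$z=\sqrt T\,Xw^*+e_0,\qquad e_1,\dots,e_{T-1},$$
with independent $e_k\sim\mathcal N(0,\Omega)$. We call $e_1,\dots,e_{T-1}$ the *noise samples*. Each node holds its own rows of these vectors.

Let $P$ be the orthogonal projection onto $\operatorname{col}(X)^\perp$. If $A=PA$, then $A^\top z$ contains only noise and can be used to cancel noise. Take such an $A$ with full column rank, let $F$ have $n'$ fresh noise samples as columns, and set
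$$H=F^\top A,\qquad \hat w=T^{-1/2}(X^\top X)^{-1}X^\top\big(z-FH(H^\top H)^{-1}A^\top z\big).\tag{2}$$
Our protocols all compute (2). They differ in how they obtain $A$.

## 3 Precision Analysis

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We write $a\ll b$ for $a/b\to0$.

### 3.1 Preliminaries

For $u\in\operatorname{col}(X)$ define
$$\operatorname{Err}(u)=T\,\mathbb E\big(u^\top X(\hat w-w^*)\big)^2,\qquad V(u)=\min_{a\in u+\operatorname{col}(P)}a^\top\Omega a .$$
By the Gauss–Markov theorem, $V(u)$ is the value of $\operatorname{Err}(u)$ for GLS. The loss is therefore the supremum of $\operatorname{Err}(u)/V(u)$. Replacing $\Omega$ by $I+\Lambda\Lambda^\top$ in the minimum gives
$$W(u)=\|u\|^2+u^\top\Lambda(I+\Lambda^\top P\Lambda)^{-1}\Lambda^\top u,\qquad (1-\rho)W(u)\le V(u)\le W(u).\tag{3}$$
Finally, let $V_A(u)=\min_\beta(u-A\beta)^\top\Omega(u-A\beta)$. The first lemma is the classical price of estimating $\beta$ [13, 14].

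**Lemma 1.** *Let $A$ have $d\le n'-2$ columns and be independent of $(F,z)$. Then (2) satisfies*
$$\operatorname{Err}(u)=\Big(1+\frac{d}{n'-d-1}\Big)\mathbb E V_A(u).$$

*Proof.* Fix $A$. For $e\sim\mathcal N(0,\Omega)$, write $u^\top e$ as $\beta_*^\top A^\top e$ plus an independent residual of variance $V_A(u)$. The scaled error of (2) is $u^\top e_0-\hat\beta^\top A^\top e_0$, where $\hat\beta=(H^\top H)^{-1}H^\top F^\top u$. Given $H$, we have $\hat\beta-\beta_*\sim\mathcal N(0,V_A(u)(H^\top H)^{-1})$. The claim follows from the inverse Wishart mean $\mathbb E(H^\top H)^{-1}=(A^\top\Omega A)^{-1}/(n'-d-1)$. $\square$

Noise samples are themselves a useful choice of $A$. The next proof adapts the range-finder argument of [15].

**Lemma 2.** *Let $E$ consist of $J\ge r+2$ noise samples, let $\eta=D/(J-r-1)$, and let $\nu_1,\dots,\nu_r$ be the eigenvalues of $\Gamma=\Lambda^\top P\Lambda$. Then, for $u\ne0$,*
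$$\frac{\mathbb EV_{PE}(u)}{W(u)}\le1+\max_j\frac{\eta\nu_j}{\eta+\nu_j+\nu_j^2}\le1+\frac{\sqrt\eta}2 .$$

*Proof.* Write $E=\Lambda\Xi+\Sigma^{1/2}Z$ with independent standard Gaussian matrices $\Xi,Z$. For a fixed $x\in\mathbb R^r$ take $\beta=\Xi^\top(\Xi\Xi^\top)^{-1}x$. Then $E\beta=\Lambda x+\Sigma^{1/2}Z\beta$ and $\mathbb E\|\beta\|^2=\|x\|^2/(J-r-1)$. Since $\Sigma\preceq I$ and $\operatorname{tr}\Omega=D$,
$$\mathbb EV_{PE}(u)\le\|u\|^2+x^\top(\Gamma+\eta I)x+\|\Lambda^\top u-\Gamma x\|^2 .$$
Let $t_j$ be the coordinates of $\Lambda^\top u$ in an eigenbasis of $\Gamma$. The minimum over $x$ is
$$\|u\|^2+\sum_j\frac{t_j^2}{1+\nu_j}\Big(1+\frac{\eta\nu_j}{\eta+\nu_j+\nu_j^2}\Big).$$
Compare with (3), and use $\eta+\nu_j^2\ge2\nu_j\sqrt\eta$. $\square$

### 3.2 Lower Bound

**Theorem 1.** *Let $m=1$ and $\mathbf 1\in\operatorname{col}(X)$. Let $0<\delta\le\ell$ with $L=\ell+\delta\le\sqrt\rho$, and put*
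$$h=\begin{cases}B\ln2&\text{(federated)},\\ 2B\ln2&\text{(any network)},\\ (1+NL^2)B\ln2&\text{(broadcast)}.\end{cases}$$
*Consider one common noise with loadings $\lambda_i=\ell+\delta s_i$, where the $s_i$ are independent uniform signs. For every $T$ there is a prior on $w^*$ under which every protocol satisfies, for $u=\mathbf 1/N$,*
$$\mathbb E\operatorname{Err}(u)\ge\frac{\ell^2}{1+10L^2+\delta^4\Big(\frac{\sqrt{2h}}{(1-L)^2}+C\sqrt N\Big)^2},\qquad \mathbb EV(u)\le\frac{1+\ell^2/\delta^2+2L^2}{N-p}.\tag{4}$$
*In particular, the loss is at least the first bound divided by the second.*

*Proof.* See Appendix A.2. $\square$

The bounds do not involve $T$, so more data cannot replace communication. They apply to nonlinear and biased estimators.

### 3.3 Achievable Precision

For the location model we use the regime
$$N\to\infty,\qquad N\ln^2N\ll B\ll N^2/\ln^2N,\qquad B\ll T\le N^{O(1)}.\tag{5}$$

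**Theorem 2.** *In the location model under (5), uniformly over connected graphs,*
$$\max(\mathcal R_{\rm FL},\mathcal R_{\mathcal G})\le\frac{1+o(1)}{1-\rho}\cdot\frac{\sqrt\kappa}{2},\qquad \mathcal R_{\rm BC}\le\frac{1+o(1)}{1-\rho}\cdot\frac{(16\kappa)^{1/3}}9 .$$

*Proof.* See Appendix A.3. $\square$

In this protocol, groups of nodes take turns. Each group sends everyone a coarse description of its summed noise over a separate block of time. Every node correlates these descriptions with its own noise to measure its exposure.

**Theorem 3.** *Consider the general model, and let $\tau=\ln(DT)$.*

*(a) If $CD(r+\tau)\le B\le DT$, then $\mathcal R_{\rm FL}\le C(1+D/\sqrt B)$.*

*(b) Let $J$ be an integer with $C(r+\tau)\le J\le\frac14\min(D-p,T)$. On every connected graph, $CNpJ(r+\tau)^2\tau$ bits suffice for a loss of at most $C\sqrt{D/J}$.*

*Proof.* See Appendix A.4. $\square$

The bound in (a) does not depend on the design, on $p$ or on $r$. For fixed $m,p,r$, part (b) gives the rate $N/\sqrt B$ on every graph, up to logarithmic factors.

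### 3.4 Comparison with Federated Learning

**Corollary 1.** *In the location model under (5), with $B^{-1/2}\ll\rho\ll1$,*
$$\mathcal R_{\rm FL}=(1+o(1))\frac{N}{\sqrt{8B\ln2}},\qquad \frac1{\sqrt2}-o(1)\le\frac{\mathcal R_{\mathcal G}}{\mathcal R_{\rm FL}}\le1+o(1),$$
*and $0.20\,\kappa^{1/3}\le\mathcal R_{\rm BC}\le0.28\,\kappa^{1/3}$ for large $N$.*

*Proof.* The upper bounds follow from Theorem 2, since $16^{1/3}/9<0.28$.

For the first two lower bounds take $\delta=(2h)^{-1/4}$ and $\ell=b\delta$, with $b\ge1$ fixed. Then $L^2=O(B^{-1/2})\ll\rho$ and $N\ll h$. Theorem 1 gives a loss of at least
$$(1-o(1))\frac{b^2}{1+b^2}\cdot\frac{N}{2\sqrt{2h}},$$
and we let $b\to\infty$.

For broadcast take $\ell=2\delta$ and $N\delta^2=(\kappa/18)^{1/3}$. Again $L^2\ll\rho$, and now $2h\delta^4\to\frac12$. The loss is at least $(\frac8{15}-o(1))(\kappa/18)^{1/3}$, and $\frac8{15}18^{-1/3}>0.20$. $\square$

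The comparison in [1] favors the network, but it concerns two specific recursions at a common step size. Between the best protocols at equal cost, the advantage is at most $\sqrt2$. Conversely, even a path does as well as a server.

**Corollary 2.** *Let $m=1$, $\rho=\frac12$, $\mathbf 1\in\operatorname{col}(X)$, $p\le N/2$ and $N\le B\le N^2$. For every $T$,*
$$\min(\mathcal R_{\rm FL},\mathcal R_{\mathcal G})\ge cN/\sqrt B,\qquad \mathcal R_{\rm BC}\ge c(N^2/B)^{1/3}.$$
*Under the condition of Theorem 3(a), $\mathcal R_{\rm FL}$ is within absolute constant factors of $N/\sqrt B$.*

*Proof.* In Theorem 1 take $\ell=\delta=\frac14B^{-1/4}$ for the first bound and $\ell=\delta=\frac14(NB)^{-1/6}$ for the second. In both cases the first denominator in (4) is at most $C$, and $\mathbb EV(u)\le6/N$. The last claim follows from Theorem 3(a). $\square$

Thus a bounded loss requires order $N^2$ bits in every architecture. This is the cost of centralizing about $N$ coarsely quantized samples from every node.

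## 4 Illustration: A Partly Exposed Sensor Field

Let $N$ sensors measure one temperature, with $N\le B\le N^2$ and $\rho=\frac12$. Each sensor is independently exposed to a disturbance with probability $\frac12$. Exposed sensors have loading $\frac12B^{-1/4}$, and the others have loading zero. This is the first prior in the proof of Corollary 2.

GLS has average error $O(1/(NT))$, while the plain average has error of order $1/(T\sqrt B)$. By (4), no federated or network protocol beats the plain average by more than a constant factor. The $N$ sensors are worth only about $\sqrt B$ independent ones.

Broadcast restores the full gain on this example under (5). With probability $1-e^{-cN}$, between a quarter and three quarters of the sensors are exposed. The quantities $\theta$ and $\nu$ of Appendix A.3 are then of order $\sqrt\kappa$, and (11) gives error $O(1/(NT))$.

## 5 Conclusions

Unknown correlations raise the cost of near-centralized precision from nearly linear to quadratic in the number of nodes. Below that budget, the loss follows a square-root law over links and a cube-root law under broadcast.

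The results assume Gaussian noise and a schedule that does not depend on the data. The constant is exact for the federated location model with weak correlations. For networks and for broadcast it is determined within factors $\sqrt2$ and $1.4$. The broadcast rate for general designs remains open, as does the case of many more than $B/D$ common noises.

## Appendix

### A.1 Technical Preliminaries

Information $I$ and entropy $\mathsf H$ are measured in nats. We use four published results.

**Fact 1** ([8, Theorems 4 and 5, equation (10)]). Two parties hold vectors $\xi$ and $Y$ whose coordinate pairs are i.i.d. standard Gaussian with correlation $\lambda$. They run a randomized interactive protocol with transcript $\Pi$. If $Q_\lambda$ is the law of $(\xi,\Pi)$, then $\mathrm{KL}(Q_\lambda\|Q_0)\le\lambda^2I_\lambda(\xi,Y;\Pi)$.

**Fact 2** ([16]). For standard Gaussian $\xi$ and a smooth positive $f=f(\xi)$, we have $\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef\le\frac12\mathbb E[\|\nabla f\|^2/f]$.

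**Fact 3** ([17]). For fixed $\gamma\in(0,1)$ there is a set of at most $(1-\gamma^2)^{-n/2}e^{o(n)}$ unit vectors in $\mathbb R^n$ such that every unit vector has inner product at least $\gamma$ with one of them.

**Fact 4** ([18]). For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

The next lemma uses the shift argument of [8], retaining mutual information on the right side.

**Lemma 3.** *In the setting of Fact 1, if $\ell\ge0$ and $|\lambda-\ell|<1-\ell$, then*
$$\mathrm{KL}(Q_\lambda\|Q_\ell)\le\Big(\frac{\lambda-\ell}{1-\ell}\Big)^2I_\lambda(\xi,Y;\Pi).$$

*Proof.* Write $\xi=\sqrt\ell\,G+\sqrt{1-\ell}\,\xi'$ and $Y=\sqrt\ell\,G+\sqrt{1-\ell}\,Y'$. Here $(\xi',Y')$ has correlation $(\lambda-\ell)/(1-\ell)$, and $G$ is an independent standard Gaussian vector. Apply Fact 1 conditionally on $G$, and then data processing. Finally,
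$$I(\xi',Y';\Pi\mid G)\le I(G,\xi,Y;\Pi)=I(\xi,Y;\Pi).\qquad\square$$

For a deterministic protocol with inputs $Y_1,\dots,Y_N$, let $\Pi$ be the transcript and $\Pi_i$ the bits that node $i$ sends or hears. Every nonempty transcript event is a product,
$$\{\Pi=\pi\}=\bigcap_i\{Y_i\in S_i(\pi_i)\},\tag{6}$$
where $S_i(\pi_i)$ is the set of inputs on which node $i$ responds as recorded in $\pi_i$.

The next lemma combines the Fisher information argument of [7] with the use of Fact 2 in [19].

**Lemma 4.** *Let $Y_i=\lambda_i\xi+\sigma_iZ_i$, where $\xi,Z_1,\dots,Z_N$ are independent standard Gaussian vectors, $|\lambda_i|\le L<1$ and $\sigma_i^2=1-\lambda_i^2$. Every deterministic protocol satisfies $I(\xi;\Pi)\le L^2\mathsf H(\Pi)$.*

*Proof.* For each $\pi$ of positive probability let $f_\pi(\xi)=\mathbb P(\Pi=\pi\mid\xi)$, and put $M_i=\mathbb E[Z_i\mid\xi,\Pi]$. Differentiating the Gaussian density gives $\nabla\ln f_\Pi=\sum_i(\lambda_i/\sigma_i)M_i$. By (6) the $Z_i$ are independent given $(\xi,\Pi)$. Hence $\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0$ for $i\ne j$.

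For a standard Gaussian $Z$, an event $S$ and $M=\mathbb E[Z\mid S]$, Jensen's inequality gives
$$e^{\|M\|^2}\le\mathbb E[e^{\langle M,Z\rangle}\mid S]\le e^{\|M\|^2/2}/\mathbb P(S).$$
Thus $\sum_i\|M_i\|^2\le-2\ln f_\Pi$. Summing Fact 2 over $\pi$, we obtain
$$I(\xi;\Pi)\le\frac12\sum_i\frac{\lambda_i^2}{\sigma_i^2}\mathbb E\|M_i\|^2\le\frac{L^2}{1-L^2}\mathsf H(\Pi\mid\xi).$$
Substitute $\mathsf H(\Pi\mid\xi)=\mathsf H(\Pi)-I(\xi;\Pi)$. $\square$

### A.2 Proof of Theorem 1

#### A.2.1 The centralized error

Take $a=u-\frac{\ell}{\delta(N-p)}Ps$. Then
$$\mathbb E\|a\|^2=\frac1N+\frac{\ell^2}{\delta^2(N-p)},\qquad a^\top\lambda=\delta u^\top s+\ell\Big(1-\frac{s^\top Ps}{N-p}\Big).$$
The last two terms are uncorrelated, since one is odd in $s$ and the other is even. Also $s^\top Ps$ has mean $N-p$ and variance $2\sum_{i\ne j}P_{ij}^2\le2(N-p)$. So $\mathbb E(a^\top\lambda)^2\le2L^2/(N-p)$. Since $V(u)\le\|a\|^2+(a^\top\lambda)^2$, the second bound in (4) follows.

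#### A.2.2 Reduction to individual nodes

Choose $w^*$ with $\sqrt T\,Xw^*=\mu\mathbf 1$. Give $\mu$ the density $\varphi(\mu)=T^{-1/2}\cos^2(\pi\mu/(2\sqrt T))$ on $[-\sqrt T,\sqrt T]$, whose Fisher information is $\pi^2/T$. With $\sigma_i^2=1-\lambda_i^2$, the transformed data of node $i$ are
$$z_i=\mu+\lambda_i\zeta+\sigma_i\varepsilon_i,\qquad Y_i=\lambda_i\xi+\sigma_iZ_i\in\mathbb R^{T-1},$$
where $\zeta,\varepsilon_i,\xi,Z_i$ are independent standard Gaussians.

Since we bound an average error, we may fix the protocol's randomness. We may also clip $\hat\mu=\sqrt T\,u^\top X\hat w$ to the support of $\varphi$.

Let $\mathcal C=(\mu,\zeta,z)$, and let $\mathcal F$ be generated by $(\mathcal C,\xi,\Pi,Y_1)$. Then $\hat\mu-\mu$ is $\mathcal F$-measurable. Given $(\mathcal C,\xi)$, the pairs $(s_i,Y_i)$ are independent. By (6), applied with $z$ fixed, they remain independent given $\mathcal F$, and
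$$\mathbb E[s_i\mid\mathcal F]=\mathbb E[s_i\mid\mathcal C,\xi,\Pi_i]\qquad(i\ge2).\tag{7}$$

We use the van Trees argument [20] in the direction that trades the parameter against the common noise. Applying $\ell\partial_\mu-\partial_\zeta$ to the log density of $(\mu,\zeta,z)$ given $(s,\xi,Y)$ yields
$$S=\ell\frac{\varphi'(\mu)}{\varphi(\mu)}+\zeta-\delta\sum_i\frac{s_i\varepsilon_i}{\sigma_i}.$$
Since $\hat\mu$ is a function of $(z,Y)$, integration by parts gives $\mathbb E[(\hat\mu-\mu)S]=\ell$.

Put $\psi_i=\mathbb E[s_i\varepsilon_i/\sigma_i\mid\mathcal F]$. Given $\mathcal C$, the variable $s_i\varepsilon_i/\sigma_i$ is a function of $s_i$. Conditional independence therefore gives
$$\mathbb E[\psi_i\psi_j]=\mathbb E\Big[\frac{s_i\varepsilon_i}{\sigma_i}\frac{s_j\varepsilon_j}{\sigma_j}\Big]=0\qquad(i\ne j).$$
Each $\psi_i$ is also orthogonal to all functions of $(\mu,\zeta)$. Replacing $S$ by $\mathbb E[S\mid\mathcal F]$ and applying Cauchy–Schwarz, we get
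$$\mathbb E(\hat\mu-\mu)^2\ge\frac{\ell^2}{1+\pi^2\ell^2/T+\delta^2\sum_i\mathbb E\psi_i^2}.\tag{8}$$

#### A.2.3 Information about one loading

Fix $\mathcal C$ and $s$. We claim that $I(\xi,Y_i;\Pi_i)\le h_i$, for numbers $h_i$ that depend on neither $\mathcal C$ nor $s$ and satisfy $\sum_ih_i\le h$.

In the federated and network cases, let $h_i$ be $\ln2$ times the length of $\Pi_i$. Each bit is counted once in the first case and twice in the second.

Under broadcast, suppose node $i$ sends $b_i$ bits. By (6), given $\xi$ and the past transcript, a bit sent by another node is independent of $Y_i$. The chain rule gives $I(Y_i;\Pi\mid\xi)\le b_i\ln2$. By Lemma 4 we may take $h_i=(L^2B+b_i)\ln2$. This proves the claim.

For fixed $\mathcal C$ and fixed other signs $s_{-i}$, the string $\Pi_i$ is the transcript of a two-party protocol. One party holds $Y_i$. The other holds $\xi$, draws the $Z_j$ for $j\ne i$ privately, and simulates all other participants. Conditionally on any value of $\mathcal C$, independence of the signs and Lemma 3 give
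$$I(s_i;\xi,\Pi_i)\le I(s_i;\xi,\Pi_i\mid s_{-i})\le\mathbb E_s\,\mathrm{KL}(Q_{\lambda_i}\|Q_\ell)\le\frac{\delta^2h_i}{(1-\ell)^2}.$$
Let $t_i=\mathbb E[s_i\mid\mathcal C]$. By (7) and Pinsker's inequality, for $i\ge2$,
$$\mathbb E\big[(\mathbb E[s_i\mid\mathcal F]-t_i)^2\,\big|\,\mathcal C\big]\le\frac{2\delta^2h_i}{(1-\ell)^2}.\tag{9}$$

#### A.2.4 Completion of the proof

Let $d_i=z_i-\mu-\ell\zeta=\delta s_i\zeta+\sigma_i\varepsilon_i$. This is a function of $\mathcal C$, and $\mathbb Ed_i^2=1-\ell^2\le1$. Write $\sigma_i^{-2}=c_0+c_1s_i$, where $c_0\le(1-L^2)^{-1}$ and $|c_1|\le8\ell\delta$. Then
$$s_i\varepsilon_i/\sigma_i=c_0d_is_i+c_1d_i-\delta\zeta/\sigma_i^2 .$$
The last two terms have $L_2$ norm at most $C\delta$.

The log odds of $s_i$ given $\mathcal C$ are the difference between the values at $x=\delta$ and $x=-\delta$ of
$$-\frac12\ln\big(1-(\ell+x)^2\big)-\frac{(d_i-x\zeta)^2}{2(1-(\ell+x)^2)}.$$
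Hence $|t_i|\le C\delta(1+d_i^2+\zeta^2)$, and $d_it_i$ also has $L_2$ norm at most $C\delta$. Combining this with (9) and $(1-L^2)(1-\ell)\ge(1-L)^2$ gives
$$(\mathbb E\psi_i^2)^{1/2}\le\delta\Big(\frac{\sqrt{2h_i}}{(1-L)^2}+C\Big)\qquad(i\ge2).$$
For the remaining node, $\mathbb E\psi_1^2\le2$. By Minkowski's inequality,
$$\sum_i\mathbb E\psi_i^2\le2+\delta^2\Big(\frac{\sqrt{2h}}{(1-L)^2}+C\sqrt N\Big)^2 .$$
Insert this in (8) and use $\pi^2\ell^2+2\delta^2\le10L^2$. $\square$

### A.3 Proof of Theorem 2

Fix $\gamma\in(0,\frac14)$. Constants and $o(1)$ terms may depend on $\gamma$ and on the regime (5), but not on the graph or the model. We first treat real-valued messages as exact and charge $O(\ln N)$ bits for each. Section A.3.4 justifies this.

#### A.3.1 The protocol

In the federated and network cases, take a depth-first walk of length at most $2N$ on a spanning tree, and order the nodes by first visit. Split them into $K=\lceil N/M\rceil$ consecutive groups of size at most $M$. By (5) we can choose $M$ so that
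$$\ln N\ll K\ll\min\big(\sqrt\kappa,\ B/(N\ln N)\big).$$
Set $n=\lfloor N/((1+2\gamma)\gamma^2\kappa K)\rfloor$. Under broadcast, use $K=N$ groups of one node and $n=\lfloor N/((1+2\gamma)\gamma^2\kappa)\rfloor$. In both cases $n\to\infty$.

Partition $\mathbb R^n$ into cubes of side $1/n$, and apply Fact 3 with a constant slightly larger than $\gamma$. To each cube that meets the unit sphere we can assign a unit codeword whose inner product with every unit vector in the cube is at least $\gamma$. For large $n$, a codeword index takes at most $(1+\gamma)\gamma^2n/(2\ln2)$ bits.

Give each group $G$ its own block $E_G\in\mathbb R^{N\times n}$ of noise samples, and let $\mathbf 1_G$ be its indicator vector.

1. The group computes $x_G=E_G^\top\mathbf 1_G$ by passing partial sums along its segment of the walk. Under broadcast no message is needed.
2. Its last member finds the codeword $c_G$ of $x_G/\|x_G\|$. It sends all nodes the index and the scalar needed to form $\hat x_G=\|x_G\|^2c_G/\langle x_G,c_G\rangle$.
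3. Each node computes its own entry of $g=\frac1{n\sqrt N}\sum_GE_G\hat x_G$.
4. The nodes compute (2) with $A=P[g,E]$. Here $E$ consists of $J=\lceil2/\gamma\rceil+2$ further noise samples, and $n'=J+2+\lceil(J+1)/\gamma\rceil$.

Sending a bit to all nodes takes at most $N$ slots on the tree and one slot under broadcast. So the indices cost at most $\frac{1+\gamma}{1+2\gamma}B$ bits in both cases. Step 4 needs a bounded number of sums over the nodes. The real-valued messages therefore cost $O(N(n+K)\ln N)$ bits over links and $O(N\ln N)$ under broadcast. Both are $o(B)$, so the budget is respected. The protocol uses $O(B)\ll T$ samples.

#### A.3.2 Mean and covariance of $g$

Let $u=\mathbf 1/\sqrt N$. Changing the sign of $\lambda$ if needed, write
$$\lambda=\sqrt\alpha\,u+v,\qquad v=P\lambda,\qquad\nu=\|v\|^2,\qquad\theta=\alpha+\nu .$$
By (3), $W(u)=1+\alpha/(1+\nu)=(1+\theta)/(1+\nu)$.

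Put $\omega_G=\mathbf 1_G^\top\Omega\mathbf 1_G$, so that $x_G\sim\mathcal N(0,\omega_GI_n)$. Gaussian conditioning gives $E_G=\Omega\mathbf 1_Gx_G^\top/\omega_G+E_G'$. The matrix $E'_G$ is independent of $x_G$ and has independent centered columns with covariance
$$\Omega_G'=\Omega-\Omega\mathbf 1_G\mathbf 1_G^\top\Omega/\omega_G.$$
By construction $\langle x_G,\hat x_G\rangle=\|x_G\|^2$ and $\|\hat x_G\|\le\|x_G\|/\gamma$. Hence $E_G\hat x_G/n$ has mean $\Omega\mathbf 1_G$ and covariance at most
$$\frac2n\Omega\mathbf 1_G\mathbf 1_G^\top\Omega+\frac{\omega_G}{n\gamma^2}\Omega_G'\preceq\frac{\omega_G}{n\gamma^2}\Omega .$$
The blocks are independent. Over links, $\sum_G\omega_G\le N+M\theta$ by Cauchy–Schwarz, and $MK=(1+o(1))N$. Under broadcast, $\sum_G\omega_G=N$. With $\kappa'=(1+3\gamma)\kappa$, it follows for large $N$ that
$$\mathbb Eg=\Omega u,\qquad\operatorname{Cov}(g)\preceq\frac qN\Omega,\qquad q=\begin{cases}\kappa'(K+\theta)&\text{(links)},\\ \kappa'&\text{(broadcast)}.\end{cases}\tag{10}$$

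#### A.3.3 The loss

Let $\Phi=\mathbb EV_A(u)/W(u)$. By Lemma 1 and (3), the loss is at most $\frac{1+\gamma}{1-\rho}\sup\Phi$. The choice $\beta=0$ gives $\Phi\le1+\alpha$, so assume $\alpha\ge1$.

Let $\bar\lambda$ be the average loading. Since $\Sigma=I-\operatorname{diag}(\lambda_i^2)$ and $|\lambda_i^2-\bar\lambda^2|\le\sqrt2|v_i|$, we have $\|P\Sigma u\|\le\sqrt{2\nu/N}$. Thus $P\Omega u=\sqrt\alpha\,\tilde v$ with $\|\tilde v-v\|\le\sqrt{2\nu/N}$. Also $P\Omega P\preceq P+vv^\top$, so $\operatorname{tr}[(P\Omega P)^2]\le N+2\nu^2$.

Using the weights $u-tPg$ and (10), we find for every real $t$ that
$$\mathbb EV_A(u)\le1+\alpha\big(1-t\langle v,\tilde v\rangle\big)^2+t^2\big(\alpha\|\tilde v\|^2+q+2q\nu^2/N\big).$$
The minimum over $t$ is at most
$$1+(1+o(1))\frac{\alpha x}{x+\nu^2},\qquad x=\nu+\frac q\alpha+\frac{2q\nu^2}{N\alpha}.$$
The map $x\mapsto x/(x+\nu^2)$ is subadditive. Therefore
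$$\mathbb EV_A(u)\le(1+o(1))\Big(W(u)+\frac{\alpha q}{q+\alpha\nu^2}+\frac{2q}N\Big),$$
and division by $W(u)$ gives
$$\Phi\le(1+o(1))\Big(2+\frac{\alpha\nu q}{\theta(q+\alpha\nu^2)}+\frac{2q(1+\nu)}{N(1+\theta)}\Big).\tag{11}$$

*Links.* There are three cases.

- If $\alpha\le\sqrt\kappa/4$, use $\Phi\le1+\alpha$.
- If $1+\nu\ge\gamma N/\sqrt\kappa$, use only the columns $PE$. Lemma 2, with $\eta\le\gamma N/2$, gives $\Phi\le1+\eta/(1+\nu)\le1+\sqrt\kappa/2$.
- Otherwise $K\ll\theta$, so $q=(1+o(1))\kappa'\theta$. The middle term of (11) is at most $\sqrt{\alpha q}/(2\theta)\le(1+o(1))\sqrt{\kappa'}/2$. The last term is at most $4\gamma\sqrt\kappa$.

In all cases $\Phi\le(\frac12+C\gamma+o(1))\sqrt\kappa$, with $C$ absolute.

*Broadcast.* The last term of (11) is at most $2\kappa'/N=o(1)$. The middle term vanishes if $\nu=0$. Otherwise put $y=\alpha\nu^2/q$. By the arithmetic–geometric mean inequality, the reciprocal of the middle term is
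$$\Big(\frac1\alpha+\frac1{2\nu}+\frac1{2\nu}\Big)\Big(\frac12+\frac12+y\Big)\ge\frac{3}{(4qy)^{1/3}}\cdot3\Big(\frac y4\Big)^{1/3}=\frac9{(16q)^{1/3}}.$$
So $\Phi\le(1+o(1))(16\kappa')^{1/3}/9$.

#### A.3.4 Finite precision

There is a constant $C_1$ such that, outside an event of probability $1/(NT)$, the exact protocol has the following properties.

1. All data are bounded by $N^{C_1}$, and every $\|x_G\|\ge N^{-C_1}$.
2. Every $x_G/\|x_G\|$ is at distance at least $N^{-C_1}$ from the faces of its cube.
3. The least singular value of $H$ is at least $N^{-C_1}$.

The first follows from Gaussian tail and density bounds. The second holds because a coordinate of a uniform unit vector has density at most $\sqrt n$.

For the third, condition on the $x_G$. Each column of $A$ is then Gaussian, with variance at least $N^{-O(1)}$ in some direction orthogonal to the preceding columns. For $Pg$, this uses that the quadratic forms $\Omega'_G$ and $\Omega\succeq I/2$ agree on a hyperplane. So, with the required probability, each column is at distance at least $N^{-O(1)}$ from the span of the preceding ones. The product of these distances is $\sqrt{\det A^\top A}$. Since the number of columns is bounded, the least singular value of $A$ is at least $N^{-O(1)}$. Finally, $H$ is a standard Gaussian matrix of bounded size times $(A^\top\Omega A)^{1/2}$, and the same argument applies to that matrix.

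Now clip all real messages at $\pm N^{C_2}$ and round them to multiples of $N^{-C_2}$. For a large constant $C_2$, on the event above, the same codewords are selected and $\hat w$ changes by at most $(NT)^{-1/2}$. Clip the output to $[-1,1]$. Including the exceptional event, $\sqrt{\operatorname{Err}(u)}$ increases by at most 3. This is negligible because $W(u)\ge1$ and $\kappa\to\infty$. Letting $\gamma\to0$ proves the theorem. $\square$

### A.4 Proof of Theorem 3

Let $E$ consist of $J\ge2r+2$ noise samples. Use (2) with $n'=2J+1$ and $A=PE$, dropping dependent columns if there are any. Lemmas 1 and 2 give
$$\operatorname{Err}(u)\le2\big(1+\sqrt{D/J}\big)W(u).\tag{12}$$
It remains to compute this estimator within the budget.

#### A.4.1 The federated case

We use a quantizer with exactly Gaussian error, as in [21]. To send a number $x$, draw from the shared randomness independent $R\sim\chi_3$ and $U$ uniform on $[-\frac12,\frac12]$. Send the integer $j$ nearest to $x/(2R)+U$. The server decodes $2R(j-U)$. Given $(x,R)$, the error is uniform on $[-R,R]$. It is therefore independent of $x$ and distributed as one coordinate of a standard Gaussian vector in $\mathbb R^3$.

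Encode $j$ by a prefix code of length $l\le2\log_2(1+|j|)+2$. For $x\sim\mathcal N(0,1)$,
$$\mathbb E2^{l/2}\le4+\mathbb E|x|\,\mathbb ER^{-1}=4+2/\pi<8.$$
By Markov's inequality, $k$ independent such numbers fit in $8k$ bits except with probability $2^{-k}$.

Take $J=\lfloor B/(50D)\rfloor$. For each of the $D$ coordinates, reserve $8(3J+1)$ bits for the noise samples and $O(\tau)$ bits for the entry of $z$, whose integer has $\mathbb E|j|\le\sqrt T+2$. If the constant in the hypothesis is large, this fits the budget, $J\ge2r+2$, and the probability of any overflow is at most $1/(NT)$. Also $3J+1<T$. On overflow the server outputs zero, which adds at most $\|u\|^2\le W(u)$ to $\operatorname{Err}(u)$.

Without the length limits, the server would see data with noise covariance $\Omega+I$. This is twice the covariance of a model in our class with loadings $\Lambda/\sqrt2$, whose value of $W(u)$ is no larger. So (12) holds with an extra factor 2, and (3) proves part (a).

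#### A.4.2 General networks

Let $u$ range over an orthonormal basis of $\operatorname{col}(X)$. Forming the rows of $A$, and the quantities $A^\top z$, $u^\top z$ and $f=F^\top u$, takes $O(pJ)$ numbers on each edge of a spanning tree. The remaining task is to compute $\hat\beta=\arg\min_\beta\|f-H\beta\|$ without transmitting $H$.

The matrix $P\Omega P$ has $D-p$ nonzero eigenvalues. All are at least $\frac12$, and at most $r$ exceed 1. Let $\Delta$ be the diagonal matrix of their squares, which are the nonzero eigenvalues of $\Omega^{1/2}P\Omega P\Omega^{1/2}$. Then
$$A^\top\Omega A=Z_1^\top\Delta Z_1,\qquad H=Z_2(A^\top\Omega A)^{1/2},$$
where $Z_1$ and $Z_2$ are standard Gaussian matrices of sizes $(D-p)\times J$ and $(2J+1)\times J$. By Fact 4, with probability $1-4e^{-cJ}$, all eigenvalues of $H^\top H$ are at least $\chi=cJ(D-p)\ge1$, and at most $r$ exceed $C\chi$.

Call these large eigenvalues $x_j$. For $t>r$, the polynomial
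$$\Big(1-\frac{x}{C\chi}\Big)^{t-r}\prod_j\Big(1-\frac x{x_j}\Big)$$
has degree at most $t$, equals 1 at zero, and has absolute value at most $e^{-c(t-r)}$ on the spectrum. Hence the minimizer $\beta$ of $\|f-H\beta\|$ over the span of $(H^\top H)^jH^\top f$, $0\le j<t$, satisfies
$$\|H(\beta-\hat\beta)\|\le e^{-c(t-r)}\|f\|.$$
Node 1 can compute $\beta$ from $O(t)$ products with $H$ and $H^\top$. We have $H=\sum_iF_i^\top A_i$, where $F_i$ and $A_i$ are the rows held by node $i$. So each product takes $O(J)$ numbers per edge. Taking $t=r+O(\tau)$ gives any fixed inverse-polynomial accuracy in $DT$.

Each node rounds its rows of $A$, $F$, $z$ and $u$ once, to $O(\tau)$ bits. The products are then computed exactly in integer arithmetic, with $O(t\tau)$ bits per number. The total cost is $O(NpJt^2\tau)$ bits.

Consider the event that the spectral bounds hold and all data are bounded by $DT$. On this event, rounding perturbs $H$ and $f$ by an arbitrarily high inverse power of $DT$. It therefore preserves the spectral bounds up to constants. Since $H^\top H\succeq I$, it also perturbs the least squares solution by such an amount. So the computed $\sqrt T\,X\hat w$ is within distance 1 of the exact one.

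On the same event, the basis coordinates of $X\hat w$ are at most $(DT)^{C_1}$ for an absolute constant $C_1$. Node 1 always clips them at this level. If the constant in the hypothesis is large, the exceptional event has probability at most $(DT)^{-2C_1-2}$, and it adds $O(\|u\|^2)$ to $\operatorname{Err}(u)$ for every $u\in\operatorname{col}(X)$. Part (b) now follows from (12) and (3). $\square$
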